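\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Higher-order Laplace terms in linear time by Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Abstract}

A short proof is given of Tillinghast's theorem that the higher-order Laplace terms of a discretized functional integral can be evaluated in $O(np^4)$ operations, for $n$ time points with $p$ variables each. The proof is an induction on $n$. One step of Gaussian elimination decouples the first time point in the Hessian. After that, every contribution involving the first time point is confined to the first two, and the other contributions form a shorter problem of the same kind. No power series, matrix square roots, or formulas for distant entries of the inverse Hessian are needed. The argument also extends to periodic models, trees, and general sparsity patterns.

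Keywords: functional integral, Laplace approximation, state-space model, block-tridiagonal matrix, Gaussian elimination.

\section{Introduction}

The purpose of this paper is to give a simple explanation of why higher-order Laplace approximations are cheap for functional integrals on time. Such integrals arise when a differential equation model with noise is fitted to data, since the likelihood of the parameters is an integral over the unobserved path. With $n$ time points and $p$ variables, the discretized integral has dimension $np$.

Laplace's method expands the integrand around the most likely path. The first correction to the Gaussian approximation has three terms \citep{Shun}, which \citet{Tillinghast} calls IV, IIIa and IIIb. He showed that all three can be computed in $O(np^4)$ operations, and built the package SLAM on this result. The difficulty is in IIIb, where two third-derivative tensors are joined by three copies of the dense inverse Hessian, so that every pair of times contributes.

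His proof, the only earlier one we know, describes the whole inverse Hessian by a power series and sorts matrices and tensors into off-diagonal ``levels''. Two Cholesky factorizations supply two changes of coordinates. Term IIIb is then expanded into ten contractions, the resulting triple series are regrouped according to their exponents, and the last series is summed by a recurrence on seven tensor levels.

Other work is related in method. \citet{McCausland} uses recursions on higher derivatives to approximate the posterior of a scalar state sequence, and \citet{Ogden} improves on the Laplace approximation by integrating out one variable at a time. \citet{Kurisaki} derives finite recursions for small-noise expansions in continuous-time filtering. \citet{Chan} use the same three correction terms for the static parameters of a state-space model, after integrating out the path on a grid.

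Here we apply ordinary Gaussian elimination to the Hessian and carry the third-derivative tensor along. The elimination step is classical. So is the recursion it gives for the near-diagonal part of the inverse \citep{RTS, Takahashi, Erisman}. The reduction of IV and IIIa to that part, the use of linear invariance, and the idea of passing a third-order tensor forward in time are in \citet{Tillinghast}. Our contribution is identity \eqref{eq:key}, which removes one time point from IIIb. Its proof, in \S\ref{sec:IIIb}, replaces the whole appendix of that paper. Everything used in the proof is derived below.

\section{METHODS}

\subsection{Markov model and notation}

A path is a vector $\mb y=(\mb y_1,\dots,\mb y_n)\in\mathbb R^N$, with $\mb y_i\in\mathbb R^p$ and $N=np$. Latin letters and numerals index times and blocks. Greek letters index single coordinates and are summed when repeated. Thus each Greek index lies at one of the $n$ times.

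For a Markov process observed with independent errors, the integral of interest is
\[
M=\int_{\mathbb R^N}e^{-\ell(\mb y)}\,d\mb y,
\qquad
\ell(\mb y)=\sum_{i=1}^{n}\ell^{\,\mathrm{data}}_i(\mb y_i)+\sum_{i=1}^{n-1}\ell^{\,\mathrm{trans}}_i(\mb y_i,\mb y_{i+1}),
\]
where $\ell^{\,\mathrm{data}}_i=0$ if nothing is observed at time $i$.

\subsection{Laplace approximation (the three correction terms)}

Let $\mb H$, $\mb T$ and $\mb F$ hold the second, third and fourth derivatives of $\ell$ at its minimizer $\hat{\mb y}$. As usual, $\mb H$ is assumed positive definite. Write $\mb G=\mb H^{-1}$. The higher-order approximation to $\log M$ is
\[
-\ell(\hat{\mb y})+\frac N2\log(2\pi)-\frac12\log|\mb H|+IV+IIIa+IIIb,
\]
where
\begin{align*}
IV&=-\tfrac18\,F_{\alpha\beta\gamma\lambda}G_{\alpha\beta}G_{\gamma\lambda},\\
IIIa&=\tfrac18\,\mb v^\top\mb G\mb v,
& v_\gamma&=G_{\alpha\beta}T_{\alpha\beta\gamma},\\
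IIIb&=\tfrac1{12}\,Q(\mb T,\mb G),
& Q(\mb T,\mb G)&=T_{\alpha\beta\gamma}\,G_{\alpha\lambda}G_{\beta\mu}G_{\gamma\nu}\,T_{\lambda\mu\nu}.
\end{align*}

For any third-order tensor $\mb X$ and any matrix $\mb K$, possibly rectangular, put
\[
\mb X[\mb K]_{\lambda\mu\nu}=X_{\alpha\beta\gamma}K_{\alpha\lambda}K_{\beta\mu}K_{\gamma\nu}.
\]
For any square matrix $\mb C$ of the right size,
\begin{equation}\label{eq:invariance}
Q(\mb X,\mb K\mb C\mb K^\top)=Q(\mb X[\mb K],\mb C),
\end{equation}
because the two sides, written out, are the same sum.

If each index takes at most $2p$ values, then $\mb X[\mb K]$ costs $O(p^4)$ operations: sum over $\alpha$, then $\beta$, then $\gamma$, each time forming $O(p^3)$ sums of length $O(p)$. The same bound holds for $Q(\mb X,\mb C)=\mb X[\mb C]_{\lambda\mu\nu}X_{\lambda\mu\nu}$.

\section{The Sparsity Structure and How Elimination Preserves It}\label{sec:main}

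Call a matrix or tensor \emph{local} if an entry vanishes whenever two of its indexes lie at times differing by more than one. No term of $\ell$ involves two such times, so $\mb H$, $\mb T$ and $\mb F$ are local. A local array is specified by $O(n)$ blocks. We take these blocks as the input and count arithmetic operations.

\begin{theorem}[\citealp{Tillinghast}]
Let $\mb H$, $\mb T$ and $\mb F$ be local, with $\mb H$ symmetric and positive definite. Then $|\mb H|$, the blocks $\mb G_{ij}$ with $|i-j|\le1$, and $IIIa$ can be computed exactly in $O(np^3)$ operations. Terms $IV$ and $IIIb$ can be computed exactly in $O(np^4)$ operations.
\end{theorem}

For $n=1$ we invert $\mb H$ and evaluate the definitions. For $n\ge2$ we pass to a problem on times $2,\dots,n$. Blocks are overwritten in place, so those that do not change cost nothing.

\subsection{Setup, and computing the near-diagonal blocks of $\mb H^{-1}$}\label{sec:near}

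Let $\mb B=-\mb H_{11}^{-1}\mb H_{12}$, and let $\mb K$ be the $N\times N$ identity matrix with $\mb B$ inserted as block $(1,2)$. Multiplying out gives
\[
\mb K^\top\mb H\mb K=\diag(\mb H_{11},\mb H'),
\]
where $\mb H'$ is $\mb H$ with time 1 deleted and $\mb H_{22}$ replaced by $\mb H_{22}+\mb H_{21}\mb B$. Thus $\mb H'$ is again local, symmetric and positive definite, and $|\mb H|=|\mb H_{11}|\,|\mb H'|$. Writing $\mb G'=(\mb H')^{-1}$ and inverting, we get
\begin{equation}\label{eq:G}
\mb G=\mb K\tilde{\mb G}\mb K^\top,
\qquad
\tilde{\mb G}=\diag(\mb H_{11}^{-1},\mb G').
\end{equation}
In particular $\mb G$ agrees with $\mb G'$ on times $2,\dots,n$, and
\[
\mb G_{12}=\mb G_{21}^\top=\mb B\mb G_{22},
\qquad
\mb G_{11}=\mb H_{11}^{-1}+\mb B\mb G_{22}\mb B^\top.
\]
The step costs $O(p^3)$. By induction, $|\mb H|$ and the near-diagonal blocks of $\mb G$ cost $O(np^3)$.

\subsection{Computing IV and IIIa}\label{sec:easy}

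By locality, the sums defining $IV$ and $\mb v$ run over $O(np^4)$ entries of $\mb F$ and $O(np^3)$ entries of $\mb T$, and they use only near-diagonal blocks of $\mb G$. We evaluate them as they stand. By \eqref{eq:G},
\[
\mb v^\top\mb G\mb v=\mb v_1^\top\mb H_{11}^{-1}\mb v_1+(\mb v')^\top\mb G'\mb v',
\qquad
\mb v'=(\mb v_2+\mb B^\top\mb v_1,\mb v_3,\dots,\mb v_n),
\]
so $IIIa$ takes a further $O(p^2)$ operations per time point.

\subsection{Computing IIIb}\label{sec:IIIb}

Write $\mb T=\mb U+\mb V$, where $\mb U$ keeps the entries whose indexes all lie at times 1 and 2. By locality, no nonzero entry of $\mb V$ has an index at time 1. The rows of $\mb K$ at all other times are rows of the identity, so $\mb V[\mb K]=\mb V$ and
\[
\tilde{\mb T}:=\mb T[\mb K]=\mb U[\mb K]+\mb V.
\]
The tensor $\mb U[\mb K]$ is still supported on times 1 and 2, so $\tilde{\mb T}$ is local. Let $\mb T'$ be the restriction of $\tilde{\mb T}$ to times $2,\dots,n$. It is $\mb T$ with time 1 deleted and $\mb T_{222}$ replaced by $\mb R=\mb U[\mb K]_{222}$. We claim that
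\begin{equation}\label{eq:key}
\boxed{\,Q(\mb T,\mb G)=Q(\mb T',\mb G')+Q(\mb U,\mb G)-Q(\mb R,\mb G_{22}).\,}
\end{equation}

Indeed, by \eqref{eq:invariance} and \eqref{eq:G},
\[
Q(\mb T,\mb G)=\tilde T_{\alpha\beta\gamma}\,\tilde G_{\alpha\lambda}\tilde G_{\beta\mu}\tilde G_{\gamma\nu}\,\tilde T_{\lambda\mu\nu}.
\]
Suppose a nonzero summand has an index at time 1. Since $\tilde{\mb G}$ joins time 1 only to itself, \emph{both} copies of $\tilde{\mb T}$ have an index at time 1. By locality, all six indexes then lie at times 1 and 2.

So each nonzero summand lies entirely in times $\{2,\dots,n\}$ or entirely in times $\{1,2\}$. Those of the first kind add up to $Q(\mb T',\mb G')$. Those of the second kind add up to $Q(\mb U[\mb K],\tilde{\mb G})$, which is $Q(\mb U,\mb G)$ by \eqref{eq:invariance}. Those counted twice lie entirely at time 2 and add up to $Q(\mb R,\mb G_{22})$. This proves \eqref{eq:key}.

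The block $\mb R$ and the last two terms of \eqref{eq:key} involve only the $2p$ coordinates at times 1 and 2, where $\mb G$ is known from \S\ref{sec:near}. They therefore cost $O(p^4)$. The term $Q(\mb T',\mb G')$ is the same problem with $n-1$ time points. By induction $IIIb$ costs $O(np^4)$, and the theorem is proved. \qed

\section{The Algorithm and a Numerical Example}

\subsection{The induction written as two sweeps}

Start with $\mb P_1=\mb H_{11}$ and $\mb R_1=\mb T_{111}$. For $i=1,\dots,n-1$, let $\mb U_i$ be the restriction of $\mb T$ to times $i$ and $i+1$, with block $(i,i,i)$ replaced by $\mb R_i$, and set
\[
\mb B_i=-\mb P_i^{-1}\mb H_{i,i+1},
\qquad
\mb P_{i+1}=\mb H_{i+1,i+1}+\mb H_{i+1,i}\mb B_i,
\qquad
\mb R_{i+1}=\mb U_i\!\left[\begin{pmatrix}\mb B_i\\ \mb I\end{pmatrix}\right].
\]
Then go backward from $\mb G_{nn}=\mb P_n^{-1}$, using
\[
\mb G_{i,i+1}=\mb B_i\mb G_{i+1,i+1},
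\qquad
\mb G_{ii}=\mb P_i^{-1}+\mb G_{i,i+1}\mb B_i^\top.
\]
Let $\mb G^{(i)}$ be the restriction of $\mb G$ to times $i$ and $i+1$. For $n\ge2$, repeated use of \eqref{eq:key} gives
\begin{equation}\label{eq:closed}
12\cdot IIIb=\sum_{i=1}^{n-1}Q(\mb U_i,\mb G^{(i)})-\sum_{i=2}^{n-1}Q(\mb R_i,\mb G_{ii}),
\end{equation}
since the last subtracted term, $Q(\mb R_n,\mb G_{nn})$, cancels the base case. This is a sum over neighboring pairs minus a sum over their overlaps, a pattern familiar from decomposable graphical models \citep{Lauritzen}.

\subsection{An example: three time points}

The following case can be checked by hand. Take $n=3$, $p=1$ and
\[
\mb H=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},
\qquad
\mb G=\begin{pmatrix}3&2&1\\2&2&1\\1&1&1\end{pmatrix}.
\]
Let $\mb T=\mb a^{\otimes3}+\mb c^{\otimes3}$, with $\mb a=(1,1,0)^\top$ and $\mb c=(0,1,1)^\top$. From the definition,
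\[
Q(\mb T,\mb G)=(\mb a^\top\mb G\mb a)^3+2(\mb a^\top\mb G\mb c)^3+(\mb c^\top\mb G\mb c)^3=9^3+2\cdot6^3+5^3=1286.
\]
The forward sweep gives $\mb B_1=\mb B_2=1$ and, with tensors written as cubic forms,
\[
\mb U_1=(x_1+x_2)^3+x_2^3,\qquad \mb R_2=9x_2^3,\qquad \mb U_2=8x_2^3+(x_2+x_3)^3.
\]
Formula \eqref{eq:closed} gives $865+1069-648=1286$, without using the entry $G_{13}$.

\section{Discussion}

We have obtained the bounds of \citet{Tillinghast} under the same hypotheses, with \eqref{eq:closed} in place of his expression for IIIb. The proof is shorter because interactions between distant times never have to be described or sorted. Removing a time point changes one block of $\mb H$ and one block of $\mb T$, and the induction accounts for the rest.

The result concerns the cost of evaluating the correction terms in exact arithmetic. We make no claim about rounding error, running time relative to SLAM, or the accuracy of the Laplace approximation itself.

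The original method was limited to models on a line. The appendix, which is not needed for the theorem, shows that elimination removes this limit.

\section{Appendix: Calculation for other sparsity patterns}

\subsection{Statement of results}

In this appendix all subscripts refer to single coordinates. Take a graph on $\{1,\dots,N\}$ in which the later neighbors of each vertex are pairwise adjacent. Any graph acquires this property if, for $\alpha=1,2,\dots$ in turn, we join all the later neighbors of $\alpha$ to one another. This is the usual fill-in of sparse elimination \citep{Rose}. Let $w_\alpha$ be one plus the number of later neighbors of $\alpha$. Now call an array local if the distinct indexes of each nonzero entry are pairwise adjacent.

\begin{theorem}
If $\mb H$, $\mb T$ and $\mb F$ are symmetric and local in this sense, and $\mb H$ is positive definite, then $IV$, $IIIa$ and $IIIb$ can be computed in $O(\sum_\alpha w_\alpha^3)$ arithmetic operations.
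\end{theorem}

For a tree with $p$ variables at each of $n$ nodes, numbering children before parents gives $w_\alpha\le2p$. For a periodic model, joining time $n$ to all other times gives $w_\alpha\le3p$. Both cases cost $O(np^4)$.

\subsection{How to eliminate one coordinate}

Let $J$ be the set of neighbors of vertex 1, and let $w=w_1$. The $w$ vertices of $\{1\}\cup J$ are pairwise adjacent. Put $g=1/H_{11}$ and $\mb K=\mb I+\mb e_1\mb b^\top$, where $b_\beta=-gH_{1\beta}$ for $\beta\in J$ and $b_\beta=0$ otherwise.

Then \eqref{eq:G} holds with $H'_{\beta\gamma}=H_{\beta\gamma}-H_{11}b_\beta b_\gamma$ for $\beta,\gamma\ge2$. Only entries in $J\times J$ change, so $\mb H'$ is local. By induction we know the diagonal entries of $\mb G'$ and its entries on edges, including its restriction $\mb C$ to $J\times J$. The corresponding new entries of $\mb G$ are
\[
G_{1\beta}=(\mb C\mb b_J)_\beta\quad(\beta\in J),
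\qquad
G_{11}=g+\mb b_J^\top\mb C\mb b_J,
\]
at cost $O(w^2)$. At most $4w_\alpha^3$ nonzero entries of $\mb F$, and at most $3w_\alpha^2$ of $\mb T$, have smallest index $\alpha$. So $IV$ and $\mb v$ can be summed directly within the stated bound. Term $IIIa$ follows as in \S\ref{sec:easy}, with $v'_\beta=v_\beta+b_\beta v_1$.

For $IIIb$, repeat \S\ref{sec:IIIb} with $\{1\}\cup J$ in place of times 1 and 2. The tensor $\tilde{\mb T}=\mb T[\mb K]$ differs from $\mb T$ only on this set, so it is local. It costs $O(w^3)$, because applying $\mb K$ to one index is the update $X_{\lambda\beta\gamma}\mapsto X_{\lambda\beta\gamma}+b_\lambda X_{1\beta\gamma}$. As before, a nonzero summand of $Q(\tilde{\mb T},\tilde{\mb G})$ that contains the index 1 has all its indexes in $\{1\}\cup J$. Sort the summands by whether none, one, two or three of their matrix factors are the entry $\tilde G_{11}=g$. With $Y_{\beta\gamma}=\tilde T_{1\beta\gamma}$ and $u_\beta=\tilde T_{11\beta}$ for $\beta,\gamma\in J$, this gives
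\[
Q(\mb T,\mb G)=Q(\mb T',\mb G')+3g\tr\big((\mb Y\mb C)^2\big)+3g^2\,\mb u^\top\mb C\mb u+g^3\,\tilde T_{111}^2,
\]
where the first term on the right is zero if $N=1$. The other terms cost $O(w^3)$. Deleting vertex 1 preserves the condition on the graph and the remaining $w_\alpha$, so induction completes the proof. \qed

\end{document}
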